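\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\aux}{B_{\mathrm{aux}}}
\newcommand{\R}{\mathcal R_n}
\newcommand{\acc}{\mathrm{acc}}

\title{Verification with Decoys:\\ A Short Proof of the Information Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that may check $n$ answers with an exact verifier saves no
information by postponing its requests for help. Yueksel (2026) proved this
by identifying the least causal information with a list rate--distortion
function, using a change of measure on transcripts followed by Lagrangian
duality. We give a shorter proof of the whole theorem, including the bound
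for arbitrary stopping rules and the dual formula. For the converse, we turn
any protocol into a random list. After an acceptance we complete the list
with a decoy, drawn as if the answer had been rejected, and the chain rule
then bounds the information in the list by the cost of the protocol. The
dual formula is no longer needed for the converse. We prove it separately,
with one separating hyperplane and no special argument at zero error.
\end{abstract}

\section{Introduction}
Once a verifier has accepted one entry of a list, the other entries no
longer matter. They can be chosen for a different purpose: to hide that the
acceptance took place.

We apply this observation to the main theorem of
\citet[Theorem~2]{yueksel2026}. There a learner alternates between
verifications, which are free but limited in number, and auxiliary calls,
which are charged for the information they carry. The theorem says that the
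cheapest protocol asks for one list of candidates at the start. The hard
direction is the converse, because verifications reveal information that the
charge does not count.

The original converse goes through the dual problem. It bounds the success
of learners that make no calls, constructs a reference law on transcripts,
and derives one inequality for each reference prior. It then shows that the
best of these inequalities equals the rate--distortion function. That step
uses Lagrangian strong duality, the Gibbs variational formula, a limit at
zero error, an optimality condition on the simplex and a scalar Legendre
transform \citep[Appendices~A--C]{yueksel2026}. Can one instead read a list
directly off the protocol? We show that one can.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Direct converse} (Lemma~\ref{lem:list}). Every protocol yields a
list that covers the world whenever the protocol succeeds within its budget,
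and whose information is at most the protocol's charge. The proof is an
induction with the chain rule. It needs no reference law and no optimization,
and it gives every lower bound on protocols in the theorem.
\item \emph{Dual by separation} (Lemma~\ref{lem:dual}). At a maximizer of
the dual objective, the prior is a mixture of explicit posteriors, and this
mixture is an optimal channel. One derivative and one separating hyperplane
replace the five tools listed above.
\end{itemize}
The model, the theorem and the attaining protocol are Yueksel's, and the
classical ideas behind our two lemmas are credited in
Section~\ref{sec:related}. We assume no result from that paper. Beyond
elementary analysis, we use only the chain rule, data processing, and the
strict separation of a polytope from a point outside it.

\section{Protocols and lists}\label{sec:model}
\paragraph{Model.}
We follow the notation of \citet{yueksel2026}. The world $\Theta\in[M]$ is
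drawn from a prior $q$ with positive entries. A response $y$ from a finite
set $\mathcal Y$ is acceptable in world $\theta$ if $f_\theta(y)=1$ and
unacceptable if $f_\theta(y)=0$. Each world accepts at least one response.

At step $t$ the learner chooses an action $C_t$ from a finite set, as a
function of the record $H_{t-1}$ of earlier actions and replies and of a
private seed $\xi$ independent of $\Theta$. There are three kinds of action.
A \emph{verification} of $y$ returns $f_\Theta(y)$. An \emph{auxiliary call}
returns a symbol $Z_t\sim K_t(\cdot\mid\Theta,H_{t-1},C_t)$ from a finite
alphabet. An \emph{output} $\widehat y$ ends the run, with score
$\acc=f_\Theta(\widehat y)$. A \emph{protocol} is a learner together with
arbitrary kernels $K_t$. Its \emph{horizon} is a finite bound on the total
number of verifications and calls, and $N$ counts the verifications.

\paragraph{Causal information.}
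Let $Z_t$ be a fixed blank symbol when step $t$ is not a call or the run has
already ended. The charge of a protocol, in bits, is
\begin{equation}\label{eq:charge}
 \aux=\sum_t I(\Theta;Z_t\mid H_{t-1},C_t).
\end{equation}
Each term is the expected divergence of $K_t$ from its posterior average,
which is how \citet{yueksel2026} writes it.

\subsection{The frontier and its two halves}
Let $\mathcal L_n$ consist of the \emph{lists}, that is, the nonempty sets
of at most $n+1$ responses. A list $L$ \emph{covers} $\theta$ if it contains
a response acceptable in $\theta$, and $c_{\theta L}$ is the indicator of
this. For a prior $r$, put
\[
 r(L)=\sum_\theta r_\theta c_{\theta L},\qquad
 V_n(r)=\max_{L\in\mathcal L_n}r(L).
\]
The \emph{coverage} of a random list $L\in\mathcal L_n$, jointly distributed
with $\Theta\sim q$, is $\E\,c_{\Theta L}$. Define
\begin{equation}\label{eq:rd}
 \R(q,s)=\min\{I(\Theta;L):\ \E\,c_{\Theta L}\ge s\}.
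\end{equation}
Finally, $\kl(a\|b)$ is the divergence between Bernoulli laws with means $a$
and $b$, and $\kl_+(a\|b)$ equals $\kl(a\|b)$ if $a>b$ and $0$ otherwise.

\begin{theorem}[Information frontier; \citealp{yueksel2026}]\label{thm:main}
Let $n\ge0$ be an integer and let $s\in[0,1]$.
\begin{enumerate}
\item[(i)] Every protocol, whatever its stopping rule, satisfies
$\aux\ge\R\big(q,\Pp(\acc=1,N\le n)\big)$.
\item[(ii)] Among protocols with $N\le n$ almost surely and
$\Pp(\acc=1)\ge s$, the least value of $\aux$ is $\R(q,s)$. A protocol whose
only call precedes all its verifications achieves this value.
\item[(iii)] With the supremum over priors $r$ such that $q\ll r$, that is,
over priors with positive entries,
\[
 \R(q,s)=\sup_r G(r),\qquad
 G(r)=\kl_+\big(s\,\|\,V_n(r)\big)-\KL(q\|r).
\]
\end{enumerate}
\end{theorem}
The theorem follows from two independent lemmas
(Appendix~\ref{app:theorem}). The first concerns protocols and the second
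only lists.

\begin{lemma}[Decoy list]\label{lem:list}
For every prior, possibly with zero entries, every protocol and every
$n\ge0$, there is a random list $L\in\mathcal L_n$, defined jointly with the
run, such that $I(\Theta;L)\le\aux$ and $L$ covers $\Theta$ almost surely on
the event $\{\acc=1,N\le n\}$.
\end{lemma}
\emph{Proof idea.} Conditioning on a variable cannot lower $I(\Theta;L)$ if
that variable is independent of $\Theta$, and by symmetry it cannot do so if
the variable is independent of $L$. A verifier's reply depends on $\Theta$,
so we make it independent of the list. After a rejection, we complete the
list from the rest of the run. After an acceptance, we complete it with a
fresh sample from that same distribution (Appendix~\ref{app:list}).

\begin{lemma}[Matching list and prior]\label{lem:dual}
Every random list with coverage at least $s$ and every positive prior $r$
satisfy $I(\Theta;L)\ge G(r)$. Equality holds for some such list and prior.
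\end{lemma}
\emph{Proof idea.} The inequality is Fano's. For equality, maximize $G$ at
$r$. For each list attaining $V_n(r)$, reweight $r$ so that the list covers
mass $s$. If $q$ were not a mixture of these reweighted laws, a separating
hyperplane would give a direction in which $G$ increases
(Appendix~\ref{app:dual}).

\paragraph{Example.}
Take the instance of \citet{yueksel2026} with three worlds, each accepting
only its own label, $q=(0.8,0.1,0.1)$, $n=1$ and $s=1$. A learner verifies
$1$ and, if rejected, asks for the remaining bit, so $\aux=0.2$. The list of
Lemma~\ref{lem:list} is $\{1,\Theta\}$ in worlds $2$ and $3$. In world $1$
it pairs $1$ with a uniform decoy from $\{2,3\}$. This list carries $0.2$
bits. On the dual side, $r=(2/3,1/6,1/6)$ has $G(r)=0.2$. Its best lists are
$\{1,2\}$ and $\{1,3\}$, and the reweighted laws $(0.8,0.2,0)$ and
$(0.8,0,0.2)$ average to $q$. Both constructions thus recover the optimal
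channel given in that paper.

\section{Related work}\label{sec:related}
\paragraph{Verification and reordering.}
The closest work is \citet{yueksel2026}, which contains the only earlier
proof of Theorem~\ref{thm:main} that we know. It also extracts lists by
following rejected verifications (Proposition~1 and Theorem~7 there), an idea
familiar from equivalence queries \citep{angluin1988}. Its reordering keeps
calling the real sources after the point where the learner would have been
accepted, and an example in that paper shows that this can raise the
information cost. The decoy removes that extra cost.

\paragraph{Decoys and the chain rule.}
Filling irrelevant coordinates with independent samples from their marginals
is a known device. It is used to show that the graph entropy of a disjoint
union is the weighted average over its components
(\citealp{korner1986}; see also \citealp[Lemma~3]{braverman2011}).
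Lemma~\ref{lem:list} applies it at every verification of an adaptive
protocol. Accounting for a protocol step by step with the chain rule is
standard in information complexity \citep{braverman2014}.

\paragraph{Duals and posteriors.}
As \citet{yueksel2026} notes, part~(iii) is a form of the rate--distortion
dual of \citet{csiszar1974}. At $s=1$ it is an instance of entropy splitting
for antiblocking pairs \citep{csiszar1990}. \citet{kostina2026} gives recent
characterizations of minimal information under excess-distortion
constraints. The inequality in Lemma~\ref{lem:dual} is the usual reduction to
Bernoulli laws \citep{gerchinovitz2020}. Specifying a channel by posteriors
that average to the prior is the backward-channel method of rate--distortion
theory \citep{berger1971}, also used in Bayesian persuasion
\citep{kamenica2011} and rational inattention \citep{caplin2019}. The tilted
form of the optimal posteriors is classical too. Our shortcut is to obtain
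them by differentiating $G$ itself at the given $s$.

\section{Limitations and conclusion}
We keep the finite alphabets, finite horizon and exact verifier of the
original theorem, and we do not revisit that paper's results on call counts
or linear banks. Our comparison is with its written proof. The paper also
reports a Lean formalization in which some proofs differ from the written
ones; we have not examined those files.

The shorter proof gives slightly more than the theorem states. Because
Lemma~\ref{lem:list} holds run by run, one initial call can match a protocol
with $N\le n$ in every world separately, at no greater charge. By
Lemma~\ref{lem:dual}, the supremum in part~(iii) is attained, even at zero
error.

\section*{AI Use Statement}
An AI system produced the proofs and the text of this note. The proofs have
not been checked in a proof assistant.

\appendix
\paragraph{Where each result is proved.}
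Lemma~\ref{lem:list}: Appendix~\ref{app:list}.
Lemma~\ref{lem:dual}: Appendix~\ref{app:dual}.
Theorem~\ref{thm:main}: Appendix~\ref{app:theorem}.

\section{Complete proof of the decoy lemma}\label{app:list}
For any finite random variable $X$, expanding the upper bounds
$I(\Theta;X,L)$ and $I(\Theta,X;L)$ by the chain rule gives
\begin{equation}\label{eq:chain}
 I(\Theta;L)\le I(\Theta;L\mid X)+\min\{I(X;\Theta),\,I(X;L)\}.
\end{equation}

We induct on the horizon, for all priors and all $n$ at once. The first
action $C_1$ is independent of $\Theta$, so~\eqref{eq:chain} gives
$I(\Theta;L)\le I(\Theta;L\mid C_1)$. Also, $\aux$ is the average of the
charges conditional on $C_1$. We may therefore assume that the first action
is fixed. If it is an output $\widehat y$, take the constant list
$L=\{\widehat y\}$. This also settles horizon zero.

Otherwise let $X$ be the first reply. The pair $(\Theta,X)$ is independent of
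the seed. So, given any value $x$ of positive probability, the rest of the
run is a protocol of smaller horizon whose prior is the law of $\Theta$ given
$X=x$. Write $B_x\ge0$ for its charge.

\paragraph{The first action is a call.}
On $X=x$, let $L$ be the list that induction gives for the rest of the run.
It covers $\Theta$ on $\{\acc=1,N\le n\}$, and by~\eqref{eq:chain}
and~\eqref{eq:charge},
\[
 I(\Theta;L)\le I(X;\Theta)+\sum_x\Pp(X=x)B_x=\aux .
\]

\paragraph{The first action verifies $y$.}
Now $\aux=\sum_x\Pp(X=x)B_x$. If $n=0$ the event $\{N\le n\}$ is empty, and
if $\Pp(X=0)=0$ then $y$ is almost surely acceptable. In both cases the
constant list $\{y\}$ works.

Otherwise, on $X=0$, let $L'\in\mathcal L_{n-1}$ be the list that induction
gives for the rest of the run with $n-1$ in place of $n$. Let $\nu$ be the
law of $L'$ given $X=0$. On $X=1$, draw $L'$ from $\nu$ independently of
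everything else; this is the decoy. Put $L=\{y\}\cup L'$.

On $X=1$ the entry $y$ is acceptable. On $X=0$ the rest of the run makes
$N-1$ verifications, so $L'$ covers $\Theta$ on $\{\acc=1,N\le n\}$. By
construction $I(X;L')=0$ and $I(\Theta;L'\mid X=1)=0$. Hence~\eqref{eq:chain}
gives
\[
 I(\Theta;L)\le I(\Theta;L')\le I(\Theta;L'\mid X)\le\Pp(X=0)B_0\le\aux .
\]
This completes the induction.\qed

\section{Complete proof of the dual by separation}\label{app:dual}
\paragraph{The inequality.}
Let $L$ have law $\mu$, and let $p_L$ be the posterior of $\Theta$ given $L$.
For every positive prior $r$, expanding the logarithms gives
\begin{equation}\label{eq:identity}
 I(\Theta;L)+\KL(q\|r)=\sum_L\mu_L\KL(p_L\|r)
 =\KL(P_{\Theta L}\,\|\,r\otimes\mu).
\end{equation}
The event that $L$ covers $\Theta$ has probability at least $s$ under the
joint law $P_{\Theta L}$, and at most $V_n(r)$ under $r\otimes\mu$. On the
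region $a\ge b$, $\kl(a\|b)$ is nondecreasing in $a$ and nonincreasing in
$b$. By data processing, the right side of~\eqref{eq:identity} is therefore
at least $\kl_+(s\|V_n(r))$. Thus $I(\Theta;L)\ge G(r)$.

\paragraph{Equality.}
If $s\le V_n(q)$, a constant list attaining $V_n(q)$ has
$I(\Theta;L)=0=G(q)$. So let $s>V_n(q)$. Every world accepts some response,
so $V_n(r)\ge\max_\theta r_\theta\ge1/M$, and the first term of $G$ is
bounded and continuous. The divergence $\KL(q\|r)$ tends to infinity as
$\min_\theta r_\theta\to0$. Hence $G$ has a maximizer $r$ among positive
priors. Put $v=V_n(r)$. Since $G(r)\ge G(q)>0$, we have $0<v<s\le1$.

Call a list \emph{tight} if $r(L)=v$. For each tight $L$, define the law
\[
 p_L(\theta)=r_\theta\Big(\frac sv\,c_{\theta L}
   +\frac{1-s}{1-v}\,(1-c_{\theta L})\Big).
\]
It gives mass $s$ to the worlds that $L$ covers, and
$\KL(p_L\|r)=\kl(s\|v)$.

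We claim that $q$ is a convex combination of these laws. If not, separation
gives $u\in\mathbb R^M$ with $\langle q-p_L,u\rangle>0$ for every tight $L$.
Adding a constant to all entries of $u$ preserves these inequalities, so we
may assume $\langle r,u\rangle=0$. Then
$r^t_\theta=r_\theta(1+tu_\theta)$ is a positive prior for small $|t|$. For
tight $L$, let
\[
 g_L(t)=\kl\big(s\,\|\,r^t(L)\big)-\KL(q\|r^t).
\]
We have $g_L(0)=G(r)$, and since
$1-r^t(L)=\sum_\theta r^t_\theta(1-c_{\theta L})$,
\[
 (\ln2)\,g_L'(0)=\langle q,u\rangle
 -\frac sv\sum_\theta r_\theta u_\theta c_{\theta L}
 -\frac{1-s}{1-v}\sum_\theta r_\theta u_\theta(1-c_{\theta L})
 =\langle q-p_L,u\rangle>0 .
\]
There are finitely many lists, so for small $t>0$ every tight $L$ has
$g_L(t)>G(r)$. By continuity, for small $t$ the maximum $V_n(r^t)$ is still
less than $s$ and is attained by some tight list $L$. Then
$G(r^t)=g_L(t)>G(r)$, a contradiction.

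So $q=\sum_L\mu_Lp_L$ for some distribution $\mu$ on tight lists. Draw
$L\sim\mu$ and then $\Theta\sim p_L$. This gives $\Theta\sim q$ and coverage
exactly $s$, and~\eqref{eq:identity} gives
$I(\Theta;L)=\kl(s\|v)-\KL(q\|r)=G(r)$.\qed

\section{From the lemmas to the frontier}\label{app:theorem}
Lemma~\ref{lem:dual} shows that the minimum in~\eqref{eq:rd} exists and
equals $\max_rG(r)$, which proves~(iii).

The list of Lemma~\ref{lem:list} has coverage at least $\Pp(\acc=1,N\le n)$
and information at most $\aux$. By the definition~\eqref{eq:rd}, this
proves~(i) and the lower bound in~(ii).

To attain that bound, let one initial call return a list $L$ drawn from a
minimizing channel in~\eqref{eq:rd}. The learner sets one entry aside and
verifies the others. It outputs an accepted entry if there is one, and the
reserved entry otherwise. Then $N\le n$, $\acc=c_{\Theta L}$ has mean at
least $s$, and $\aux=I(\Theta;L)=\R(q,s)$.\qed
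\end{document}
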